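\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newdefinition{definition}{Definition}
\newproof{proof}{Proof}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rv}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lo}{\operatorname{lo}}
\newcommand{\hi}{\operatorname{hi}}

\begin{document}
\begin{frontmatter}

\title{Counting integer convex extensions of symmetric incomplete games, and the number of polymatroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An incomplete cooperative game specifies the values of some coalitions only. We ask how much information is still missing when the game is known to be convex and integer-valued. That is, we estimate the logarithm of the number of its integer convex extensions. Let $M=\binom{n}{\lfloor n/2\rfloor}$, where $n$ is the number of players.

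We treat symmetric games in which all coalitions of prescribed sizes are known, a linear range of sizes around $n/2$ is unknown, and the known values are at most $2^{n^{1/200}}$ in absolute value. One explicit parameter controls the count, and our bounds match asymptotically when it is a positive integer or tends to infinity. For instance, a minimal incomplete game with surplus $tn$, where $t$ is a fixed positive integer, has $2^{(t+o(1))M}$ integer convex extensions.

The second part determines asymptotically the logarithm of the number of $k$-polymatroids for every even $k$, for $k=3$, and for $k\to\infty$. For fixed $k\ge2$, their number is $2^{(\lfloor k/2\rfloor+o(1))M}$ if and only if $k$ is even or $k=3$.

Whenever we determine the exponent, it is attained by the selections of a single cooperative interval game.
\end{abstract}

\end{frontmatter}

\section{Introduction and motivation}

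A cooperative game with $n$ players consists of $2^n-1$ numbers, and usually only a few of them are available. Incomplete games, introduced by Willson~\cite{Willson}, model this situation. Masuya and Inuiguchi~\cite{MI} analysed the \emph{minimal} case, in which the singletons and the grand coalition are known. \v{C}ern\'y, Bok, Hartman and Hlad\'ik~\cite{CBHH} studied positive and convex extensions more generally. They described the symmetric convex extensions of a symmetric incomplete game and proposed them as an approximation of all convex extensions. They also observed that the lower and the upper game enclose the extensions in a cooperative interval game.

\subsection{Motivation}

Enclosing the extensions does not tell us how many there are. For games with integer values, the logarithm of their number is the number of bits needed to single out the true game. It is therefore a direct measure of the remaining uncertainty. We compute it with interval games that lie \emph{inside} the set of extensions, namely the selection convex games of Bok and Hlad\'ik~\cite{BH}.

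The question also belongs to a classical line of enumeration problems. Put $M=\binom{n}{\lfloor n/2\rfloor}$. Kleitman~\cite{Kleitman} proved that there are $2^{(1+o(1))M}$ monotone Boolean functions; Pippenger~\cite{Pippenger} and Kahn~\cite{Kahn} later gave entropy proofs. Integer convex games with marginal contributions in $[0,k]$ correspond to \emph{$k$-polymatroids}, and we denote their number by $p(n,k)$. For $k=1$ these are matroids, and
\[
M/n\le\log_2p(n,1)\le(2+o(1))M/n
\]
by results of Knuth~\cite{Knuth} and of Bansal, Pendavingh and van der Pol~\cite{BPP}. Savitsky~\cite{Savitsky} enumerated $2$-polymatroids on up to seven elements. The related problem of counting extreme convex games is studied in~\cite{LPP}.

Applying Kleitman's theorem to the marginal contributions gives $\log_2p(n,k)\le(k+o(1))M$ for fixed $k$. We know of no earlier determination of the leading constant for any $k\ge2$.

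\subsection{Main results and structure of the paper}

\begin{itemize}
\item Section~\ref{sec:prelim} contains the definitions. It introduces a function $\Phi_n$ that measures the size of certain symmetric interval games. For $\lambda=o(\sqrt n)$ we have $\Phi_n(\lambda)=(1+o(1))\lambda M$.
\item In Section~\ref{sec:entropy}, we bound the entropy of a random integer convex game by the curvature of its mean. The distribution must be invariant under permutations of the players, and the values must be at most $4^{n^{1/200}}$ in absolute value.
\item Section~\ref{sec:sym} applies this bound to the symmetric incomplete games described in the abstract. Up to lower-order terms, the logarithm of the number of extensions lies between $\Phi_n(\lfloor\lambda\rfloor)$ and $\Phi_n(\lambda)$. Here $\lambda$ is, up to a rounding of slopes, a rescaled difference of the upper and the lower game from~\cite{CBHH}.
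\item Section~\ref{sec:poly} shows that $\log_2p(n,k)=(1+o(1))\Phi_n(k/2)$ if $k$ is even or tends to infinity, and that $\log_2p(n,3)=(1+o(1))M$. For fixed odd $k\ge5$, we place the constant between $\lfloor k/2\rfloor+0.147$ and $k/2$, but we do not determine it.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Logarithms and entropies are binary, and $x_+=\max\{x,0\}$. Throughout,
\[
M\coloneqq\binom{n}{\lfloor n/2\rfloor}=\Theta(2^n/\sqrt n),\qquad h\coloneqq\lceil n/2\rceil,\qquad L\coloneqq n^{1/200}.
\]
We assume that $n$ is large. Asymptotic estimates refer to $n\to\infty$ and are uniform in all parameters that are not declared fixed.

\subsection{Classical cooperative games}

A \emph{cooperative game} on $N=\{1,\dots,n\}$ is a function $w\colon2^N\to\mathbb R$ with $w(\emptyset)=0$. It is \emph{integer} if all its values are integers, and \emph{symmetric} if $w(S)$ depends only on $|S|$. We write $S+a$ for $S\cup\{a\}$ and $S-a$ for $S\setminus\{a\}$. The \emph{marginal contribution} of $a\notin S$ is $\partial_aw(S)\coloneqq w(S+a)-w(S)$.

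\begin{definition}
For distinct $a,b\notin S$, the \emph{square} $Q=[S,S+a+b]$ consists of the \emph{bottom} $S$, the \emph{middles} $S+a$ and $S+b$, and the \emph{top} $S+a+b$. Its \emph{level} is $|S|+1$, and its \emph{slack} in $w$ is
\[
\nabla_Qw\coloneqq w(S+a+b)-w(S+a)-w(S+b)+w(S).
\]
A game is \emph{convex} if all its slacks are non-negative.
\end{definition}

Equivalently, every $\partial_aw$ is non-decreasing. By a theorem of Shapley~\cite{Shapley}, the marginal contributions of a convex game along any ordering of the players form a vector $z$ in the \emph{core}. This means that $z(N)=w(N)$ and $z(S)\ge w(S)$ for all $S$, where $z(S)=\sum_{a\in S}z_a$.

A \emph{$k$-polymatroid} is an integer, non-decreasing, submodular function $f$ on $2^N$ with $f(\emptyset)=0$ and $f(\{a\})\le k$ for all $a$. The formula $w(S)=k|S|-f(S)$ maps the $k$-polymatroids bijectively onto the integer convex games with marginal contributions in $[0,k]$.

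\subsection{Incomplete games and interval games}

\begin{definition}
An \emph{incomplete game} $(N,\K,v)$ is given by a family $\K\subseteq2^N$ containing $\emptyset$ and by a function $v\colon\K\to\mathbb R$ with $v(\emptyset)=0$. An \emph{extension} is a game that agrees with $v$ on $\K$. We denote the number of integer convex extensions by $Z(v)$.
\end{definition}

\begin{definition}
An \emph{interval game} assigns a closed interval to each coalition, with $[0,0]$ assigned to $\emptyset$. A \emph{selection} is a game whose values lie in these intervals. The interval game is \emph{selection convex}~\cite{BH} if all its selections are convex.
\end{definition}

\begin{lemma}\label{lem:box}
Let $x_1,\dots,x_{n-1}$ be non-negative integers, let $x_0=x_n=0$, and put $g_x(m)\coloneqq\sum_r2x_r(m-r)_+$. The interval game
\[
S\mapsto\big[g_x(|S|),\,g_x(|S|)+x_{|S|}\big]
\]
is selection convex. It has $\prod_r(1+x_r)^{\binom nr}$ integer selections, and their marginal contributions lie in $[0,2\sum_rx_r]$.
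\end{lemma}
\begin{proof}
In the game $g_x(|S|)$, a square of level $r$ has slack $2x_r$. A selection raises each of its two middles by at most $x_r$ and lowers no value. A marginal contribution to a coalition of size $m$ lies between $2\sum_{r\le m}x_r-x_m$ and $2\sum_{r\le m}x_r+x_{m+1}$.
\qed\end{proof}

Let $\varphi$ be the concave piecewise linear function on $[0,\infty)$ that interpolates $\log(1+x)$ at the integers. For real $\lambda\ge0$, define
\[
\Phi_n(\lambda)\coloneqq\max\bigg\{\sum_{r=1}^{n-1}\binom nr\varphi(x_r)\ \bigg|\ x_r\ge0,\ \sum_rx_r\le\lambda\bigg\}.
\]
The following elementary properties are proved in the appendix.

\begin{lemma}\label{lem:Phi}
\begin{enumerate}
\item $\Phi_n$ is non-decreasing, and $\Phi_n(c\lambda)\le c\Phi_n(\lambda)$ for $c\ge1$. If $\lambda$ is an integer, the maximum is attained by an integer vector.
\item $\Phi_n(\lambda)=\Omega(\min\{\lambda M,2^n\})$. Moreover, $\Phi_n(\lambda)=(1+o(1))\lambda M$ if $\lambda=o(\sqrt n)$, and $\Phi_n(\lambda)=(1+o(1))2^n\log(\lambda/\sqrt n)$ if $\lambda/\sqrt n\to\infty$.
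\item For an integer $t\le4^L$, the value $(1-o(1))\Phi_n(t)$ is attained by a feasible integer vector that is symmetric about $h$ and vanishes for $|r-h|>n^{0.6}$.
\end{enumerate}
\end{lemma}

\section{The entropy of a random convex game}\label{sec:entropy}

Our upper bounds come from the following theorem, applied to uniform distributions.

\begin{theorem}\label{thm:entropy}
Let $W$ be a random integer convex game whose distribution is invariant under permutations of $N$, and suppose that $|W(S)|\le4^L$ for all $S$. Let $\delta_r$ be the expected slack of a square of level $r$, and put $\kappa\coloneqq\sum_{|r-n/2|\le2n^{0.6}}\delta_r$. Then
\[
H(W)\le(1+o(1))\,\Phi_n(\kappa/2)+o(M).
\]
\end{theorem}

We reveal the values of a sparse random family of coalitions. Given the resulting incomplete game, the four values on a typical square are almost independent. Their likely ranges therefore behave like a selection convex interval game.

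Conditioning on random coordinates in order to remove correlations is a known technique~\cite{Montanari,RT}, and it is used in~\cite{JKR} to prove mean-field bounds. Two things need care here. Three coalitions of a square determine the fourth one, so we must vary two coalitions at a time. Also, for bounded $\kappa$ the whole entropy is only $O(2^n/\sqrt n)$, and all errors must be smaller than that.

We fix the following notation for the proof. Let $\varepsilon\coloneqq n^{-0.01}$. Let $J=\{r_0,\dots,r_1\}$ be the set of sizes with $|r-n/2|\le n^{0.6}$. By Hoeffding's inequality, at most $2^{n+1}\exp(-2n^{0.2})$ coalitions have a size outside $J$.

Let $\pi_r$ be the probability that a given square of level $r$ has positive slack. Integrality gives $\pi_r\le\min\{1,\delta_r\}$. Put
\[
B\coloneqq\min\{(1+\kappa)M,2^n\},\qquad \Pi\coloneqq1+\sum_{|r-n/2|\le2n^{0.6}}\pi_r.
\]
Since $\Pi\le\min\{1+\kappa,5n^{0.6}\}$, we have
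\begin{equation}\label{eq:B}
2^n=O(\sqrt nB),\qquad2^n\Pi=O(n^{0.6}B),\qquad\sum_{r\in J}\binom nr(\pi_r+\pi_{r+1})\le2B.
\end{equation}
Lemma~\ref{lem:Phi} gives $B=O(\Phi_n(\kappa/2)+M)$, so errors of order $o(B)$ are admissible.

Every value and every slack of $W$ ranges over $2^{O(L)}$ integers. If such a variable $V$ lies in a given set of size $m$ with probability $1-q$, then
\begin{equation}\label{eq:fano}
H(V)\le\log m+q\log(e/q)+O(qL)\le\log m+O\big(L(q+1/n)\big).
\end{equation}

\subsection{Revealing random coalitions}

Give the coalitions independent uniform labels in $[0,1]$, independent of $W$. Let $\Rv_t$ be the family of coalitions with label at most $t$. We write $W_\Rv$ for the restriction of $W$ to a family $\Rv$, and we put $Y_t\coloneqq(\Rv_t,W_{\Rv_t})$. Finally, let $\tau$ be uniform on $[\varepsilon,2\varepsilon]$ and independent of everything else, and put $Y\coloneqq(\tau,Y_\tau)$. The joint distribution of $W$ and $Y$ is invariant under permutations of $N$.

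\begin{lemma}\label{lem:cheap}
If $|S|=r$ and $|r-n/2|\le n^{0.6}+3$, then
\[
H(W(S)\mid Y_\varepsilon)=O\big(L(\pi_{r+1}+1/n)\big).
\]
Moreover, $I(W;Y)=o(B)$.
\end{lemma}
\begin{proof}
Let $t_0=n^{-0.6}$. Call $S$ \emph{covered} if it is the bottom of a square whose other three coalitions lie in $\Rv_{t_0}$.

By the Chernoff bound, with probability $1-\exp(-\Omega(n^{0.4}))$ at least $n^{0.4}/6$ of the coalitions $S+a$ lie in $\Rv_{t_0}$. Their pairs determine $\Omega(n^{0.8})$ distinct tops, and all of these miss $\Rv_{t_0}$ with probability $\exp(-\Omega(n^{0.2}))$. Thus $S$ is covered with probability at least $1-1/n$.

Fix the labels. If $S$ is covered, then $W(S)$ is determined by $W_{\Rv_{t_0}}$ and the slack of one fixed square of level $r+1$. By~\eqref{eq:fano} with $m=1$, this slack has entropy $O(L(\pi_{r+1}+1/n))$. Since $\Rv_{t_0}\subseteq\Rv_\varepsilon$, the first claim follows.

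The quantity $I(W;Y)$ is the average of $H(W_\Rv)$ over the outcomes $\Rv$ of $\Rv_\tau$. We charge $O(L)$ to each coalition that lies in $\Rv_{t_0}$, has a size outside $J$, or is not covered. Each other coalition of $\Rv_\tau$ is charged the entropy of one slack. By~\eqref{eq:B}, the expected total is $O(Ln^{-0.6}2^n+L\varepsilon B)=o(B)$.
\qed\end{proof}

For a square $Q$ and an outcome $y$ of $Y$, let
\[
C_Q(y)\coloneqq\sum_{S\in Q}H(W(S)\mid Y=y)-H(W_Q\mid Y=y).
\]
This is the relative entropy of the conditional distribution of $W_Q$ with respect to the product of its four marginals. Its expectation depends only on the level $r$ of $Q$, and we denote it by $c_r$.

\begin{lemma}\label{lem:decor}
For $r_0-1\le r\le r_1+1$, we have $c_r=O\big(n^{-0.975}(\pi_r+\pi_{r+1}+1/n)\big)$.
\end{lemma}
\begin{proof}
Let $V$ be any function of $W$. The function $F(\Rv)=H(V\mid W_\Rv)$ is non-increasing, and $H(V\mid Y_t)=\E F(\Rv_t)$ is a polynomial in $t$. Differentiation gives
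\begin{equation}\label{eq:russo}
-\frac{d}{dt}H(V\mid Y_t)=\sum_{T\subseteq N}\E\big[F(\Rv_t\setminus\{T\})-F(\Rv_t\cup\{T\})\big]\ge\sum_{T\subseteq N}I(V;W(T)\mid Y_t).
\end{equation}

A coalition $T$ lies in $\Rv_t$ with probability $t$. Hence, for $T'\ne T$,
\[
I(V;W(T')\mid Y_t)\ge t\,I(V;W(T')\mid W(T),Y_t).
\]
For $t\ge\varepsilon$, the chain rule now yields
\[
I(V;W(T),W(T')\mid Y_t)\le\varepsilon^{-1}\big(I(V;W(T)\mid Y_t)+I(V;W(T')\mid Y_t)\big).
\]
Let $\mathcal F_1,\mathcal F_2,\dots$ be pairwise disjoint families with at most two coalitions each. Averaging~\eqref{eq:russo} over $t\in[\varepsilon,2\varepsilon]$, we obtain
\begin{equation}\label{eq:blocks}
\sum_mI(V;W_{\mathcal F_m}\mid Y)\le\varepsilon^{-2}H(V\mid Y_\varepsilon).
\end{equation}

For $Q=[S,S+a+b]$ we have the identity
\begin{align*}
c_r={}&I\big(W(S);W(S+a)\mid Y\big)+I\big(W(S+b);W(S+a+b)\mid Y\big)\\
&+I\big(W(S),W(S+a);W(S+b),W(S+a+b)\mid Y\big).
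\end{align*}
In each term, let $V$ be the first argument. Vary $a$ in the first two terms and $b$ in the third one. In each case $V$ stays the same, while the second argument runs through at least $n/3$ pairwise disjoint families. By invariance, the value of the term does not change.

By~\eqref{eq:blocks}, each term is therefore at most $3H(V\mid Y_\varepsilon)/(n\varepsilon^2)$. Lemma~\ref{lem:cheap} finishes the proof, because $L/(n\varepsilon^2)=n^{-0.975}$.
\qed\end{proof}

\subsection{The interval game of likely values}

Fix an outcome $y$ of $Y$, and write $\Pr_y$ for the conditional probability. Let $\lo(S)$ be the least integer with $\Pr_y(W(S)\le\lo(S))\ge\varepsilon$. Let $\hi(S)$ be the greatest integer with $\Pr_y(W(S)\ge\hi(S))\ge\varepsilon$. Each of the events $W(S)<\lo(S)$ and $W(S)>\hi(S)$ then has conditional probability less than $\varepsilon$.

The \emph{width} $\ell(S)\coloneqq\hi(S)-\lo(S)$ is a non-negative integer. For $a\notin S$, the interval
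\[
D_a(S)\coloneqq\big[\lo(S+a)-\hi(S),\ \hi(S+a)-\lo(S)\big]
\]
has length $\ell(S)+\ell(S+a)$.

We use the following observation twice. Suppose that an event has probability $0$ under a distribution $\mu$ and probability $q$ under a distribution $\nu$. Then the relative entropy of $\mu$ with respect to $\nu$ is at least $-\log(1-q)\ge q$.

Call a square $Q$ \emph{good} if $C_Q(y)<\varepsilon^4$, and \emph{bad} otherwise. Let $\beta_r$ be the probability that a given square of level $r$ is bad. Markov's inequality and Lemma~\ref{lem:decor} give
\begin{equation}\label{eq:bad}
\sum_{r=r_0-1}^{r_1+1}\beta_r=O(n^{-0.935}\Pi).
\end{equation}

\begin{lemma}\label{lem:good}
If $[S,S+a+b]$ is good, then $\max D_a(S)\le\min D_a(S+b)$. If, in addition, the marginal contributions of $W$ always lie in $[0,k]$, then both intervals are contained in $[0,k]$.
\end{lemma}
\begin{proof}
For each coalition $T$ of the square, choose one of the events $W(T)\le\lo(T)$ and $W(T)\ge\hi(T)$. The intersection of the four events has probability at least $\varepsilon^4$ under the product of the marginals. By the observation, it also has positive probability under $\Pr_y$.

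Choose the lower event for the bottom and the top, and the upper event for the middles. Some convex game $w$ realises this choice, and so
\[
\max D_a(S)\le\partial_aw(S)\le\partial_aw(S+b)\le\min D_a(S+b).
\]
Similarly, for each of the two intervals, some outcome of $W$ has a marginal contribution at least its maximum, and some outcome has one at most its minimum. This proves the second claim.
\qed\end{proof}

Bounding each tail by $\varepsilon$ would lose far more than $M$ bits in total. The next proof shows that the tails matter only where slacks are likely to be positive. From now on, $S_r\coloneqq\{1,\dots,r\}$.

\begin{lemma}\label{lem:widths}
We have $H(W)\le\sum_{r\in J}\binom nr\,\E\log\big(1+\ell(S_r)\big)+o(B)$.
\end{lemma}
\begin{proof}
Let $|S|=r\in J$, and let $Q$ be a square in which $S$ is a middle. We claim that
\begin{equation}\label{eq:tail}
\Pr\nolimits_y\big(W(S)>\hi(S)\big)\le4\varepsilon\Pr\nolimits_y(\nabla_QW>0)+2C_Q(y).
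\end{equation}
This is clear if $\Pr_y(\nabla_QW>0)\ge1/4$, so assume the opposite.

The variable $V\coloneqq W(S)+\nabla_QW$ is a function of the other three values on $Q$. It satisfies $V\ge W(S)$ and $\Pr_y(V\le\hi(S))\ge3/4-\varepsilon\ge1/2$. The event $V\le\hi(S)<W(S)$ is impossible. Under the product of the distributions of $V$ and $W(S)$, it has probability at least $\frac12\Pr_y(W(S)>\hi(S))$. By the observation, this number is at most $I(W(S);V\mid Y=y)\le C_Q(y)$, which proves~\eqref{eq:tail}.

The lower tail is bounded in the same way, using a square with bottom $S$ and $V=W(S)-\nabla_QW$. Taking expectations and applying Lemma~\ref{lem:decor}, we get
\[
\Pr\big(W(S)\notin[\lo(S),\hi(S)]\big)\le4\varepsilon(\pi_r+\pi_{r+1})+O(n^{-0.975}).
\]
Inequality~\eqref{eq:fano}, applied for each $y$, then gives
\[
H(W(S)\mid Y)\le\E\log(1+\ell(S))+O\big(L\varepsilon(\pi_r+\pi_{r+1})+Ln^{-0.975}\big).
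\]
By~\eqref{eq:B}, the error terms sum to $o(B)$. So do the entropies of the coalitions with a size outside $J$. The lemma now follows from $H(W)\le I(W;Y)+\sum_SH(W(S)\mid Y)$, Lemma~\ref{lem:cheap} and invariance.
\qed\end{proof}

\begin{proof}\textit{(of Theorem~\ref{thm:entropy})}
Let $\mathcal A$ be the event that the squares $[S_r,S_{r+1}+n]$ with $r_0-2\le r\le r_1$ are all good. By~\eqref{eq:B} and~\eqref{eq:bad},
\begin{equation}\label{eq:ladderbad}
2^nL\,(1-\Pr(\mathcal A))=o(B).
\end{equation}

Fix $y\in\mathcal A$. By Lemma~\ref{lem:good}, the intervals $D_n(S_{r_0-2}),\dots,D_n(S_{r_1+1})$ follow one another from left to right. Adding the lengths of the inner ones gives
\[
\sum_{r\in J}\big(\ell(S_r)+\ell(S_{r-1}+n)\big)\le\min D_n(S_{r_1+1})-\max D_n(S_{r_0-2}).
\]
With conditional probability at least $1-4\varepsilon$, the right-hand side is at most
\[
\partial_nW(S_{r_1+1})-\partial_nW(S_{r_0-2}).
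\]
This last variable is always non-negative, and its expectation is $\sum_{r=r_0-1}^{r_1+1}\delta_r\le\kappa$. Therefore the numbers
\[
x_r\coloneqq\tfrac12\,\E\big[\big(\ell(S_r)+\ell(S_{r-1}+n)\big)\mathbf 1_{\mathcal A}\big],\qquad r\in J,
\]
satisfy $\sum_rx_r\le\kappa/(2-8\varepsilon)$.

The widths $\ell(S_r)$ and $\ell(S_{r-1}+n)$ have the same distribution. They are integers, so $\log(1+\ell)=\varphi(\ell)$. By Jensen's inequality,
\[
\E\log(1+\ell(S_r))\le\varphi(x_r)+O\big(L(1-\Pr(\mathcal A))\big).
\]
Lemma~\ref{lem:widths} and~\eqref{eq:ladderbad} yield $H(W)\le\Phi_n\big(\kappa/(2-8\varepsilon)\big)+o(B)$. The theorem follows from Lemma~\ref{lem:Phi}.
\qed\end{proof}

\section{Application to symmetric incomplete games}\label{sec:sym}

In this section, $\K$ consists of all coalitions whose size lies in a set $\X$ with $\{0,n\}\subsetneq\X$, and $v(S)=\sigma(|S|)$ for a function $\sigma\colon\X\to\mathbb Z$. As in~\cite{CBHH}, we call $(N,\X,\sigma)$ the \emph{reduced form} of the game. Consecutive elements $i<j$ of $\X$ form a \emph{segment}, whose \emph{slope} is $(\sigma(j)-\sigma(i))/(j-i)$.

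\subsection{Integer extendability}

\begin{lemma}\label{lem:ext}
An integer convex extension exists if and only if $\lceil\alpha\rceil\le\lfloor\alpha'\rfloor$ whenever a segment of slope $\alpha$ is followed by a segment of slope $\alpha'$. In that case, a symmetric one exists.

If two such segments meet at $m$, then every integer convex extension $w$ satisfies $\partial_aw(S)\ge\lceil\alpha\rceil$ for $|S|=m$, and $\partial_aw(S)\le\lfloor\alpha'\rfloor$ for $|S|=m-1$. Moreover, $|w(S)|=O(n^2\max|\sigma|)$ for all $S$.
\end{lemma}
\begin{proof}
Let $w$ be an integer convex extension, and let $|S|=m$, $a\notin S$ and $b\in S$. Since $w(S-b+a)=w(S)$, convexity gives
\[
\partial_aw(S)\ge\partial_aw(S-b)=\partial_bw(S-b).
\]
Convexity also gives $w(S)-w(S\setminus T)\le\sum_{b\in T}\partial_bw(S-b)$ for $T\subseteq S$. Hence some $b$ has $\partial_bw(S-b)\ge\lceil\alpha\rceil$. In the same way, some $a$ has $\partial_aw(S)\le\lfloor\alpha'\rfloor$. This proves the necessity of the condition and both bounds on the marginal contributions.

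Conversely, fill each segment of slope $\alpha$ with increments $\lfloor\alpha\rfloor$ followed by increments $\lceil\alpha\rceil$. Under the condition, the increments are non-decreasing, so the resulting symmetric game is convex.

Finally, let $z$ be in the core of $w$, and let $|T|=m$. The values of $z$ on the $n$ cyclic shifts of $T$ sum to $m\sigma(n)$, and each of them is at least $\sigma(m)$. Thus $|z(T)|=O(n\max|\sigma|)$. The same bound follows for the differences $z_a-z_b$, and then for each $z_a$ because $z(N)=\sigma(n)$. Every $w(S)$ equals $z(S)$ for some $z$ in the core.
\qed\end{proof}

\subsection{The number of extensions}

Suppose that $i<h<j$ for a segment $i<j$ with slope $\alpha_0$. Let $\alpha_-$ and $\alpha_+$ be the slopes of the preceding and the following segment. Define
\[
\lambda\coloneqq\frac{j-i}{2}\,\min\left\{\frac{\alpha_0-\lceil\alpha_-\rceil}{j-h},\ \frac{\lfloor\alpha_+\rfloor-\alpha_0}{h-i}\right\}.
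\]
A term is omitted if its segment does not exist; at least one term is always present.

If the neighbouring slopes are integers, then
\[
\lambda=\frac{j-i}{2(h-i)(j-h)}\,\big(\overline s(h)-\underline s(h)\big),
\]
where $\overline s$ and $\underline s$ are the upper and the lower game of the symmetric convex extensions from~\cite{CBHH}. Indeed, $\overline s(h)$ lies on the chord of the segment, and $\underline s(h)$ lies on the higher of the two prolonged neighbouring chords.

\begin{theorem}\label{thm:sym}
Fix $\gamma>0$. Let $(N,\X,\sigma)$ be as above, with $|\sigma|\le2^L$ and with at least one integer convex extension. Suppose that some segment $i<j$ satisfies $i\le(\frac12-\gamma)n$ and $j\ge(\frac12+\gamma)n$. Then
\[
(1-o(1))\,\Phi_n(\lfloor\lambda\rfloor)\le\log Z(v)\le(1+o(1))\,\Phi_n(\lambda)+o(M).
\]
In particular, $\log Z(v)=(1+o(1))\Phi_n(\lambda)$ if $\lambda$ is a positive integer or $\lambda\to\infty$. The lower bound is attained by the selections of one selection convex interval game.
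\end{theorem}
\begin{proof}
Let $W$ be uniform on the integer convex extensions. Its distribution is invariant, and $|W(S)|\le4^L$ by Lemma~\ref{lem:ext}. Put $s(r)\coloneqq\E W(S_r)$, so that $\delta_r=s(r+1)-2s(r)+s(r-1)$. Summation by parts gives
\begin{align*}
(j-i)\alpha_0&=(j-i)\big(s(i+1)-s(i)\big)+\sum_{i<r<j}(j-r)\delta_r\\
&=(j-i)\big(s(j)-s(j-1)\big)-\sum_{i<r<j}(r-i)\delta_r.
\end{align*}
By Lemma~\ref{lem:ext}, we have $s(i+1)-s(i)\ge\lceil\alpha_-\rceil$ and $s(j)-s(j-1)\le\lfloor\alpha_+\rfloor$ whenever these slopes exist. The two sums are at least $(1-o(1))(j-h)\kappa$ and $(1-o(1))(h-i)\kappa$, respectively. Hence $\kappa\le(2+o(1))\lambda$, and Theorem~\ref{thm:entropy} gives the upper bound.

For the lower bound, note that $0\le\lambda\le4^L$. Take the vector $x$ from part~3 of Lemma~\ref{lem:Phi} for $\lfloor\lambda\rfloor$, and put $t\coloneqq\sum_rx_r\le\lambda$. The support of $x$ lies strictly between $i$ and $j$. Since $x$ is symmetric about $h$, we have $g_x(m)=2t(m-h)_+$ for all $m\in\X$.

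Subtract $g_x$ from $\sigma$. The slopes to the left of $i$ do not change, and those to the right of $j$ decrease by the integer $2t$. The slope $\alpha_0$ becomes $\alpha_0'=\alpha_0-2t(j-h)/(j-i)$. The inequality $t\le\lambda$ says precisely that
\[
\lceil\alpha_-\rceil\le\alpha_0'\le\lfloor\alpha_+\rfloor-2t.
\]
By Lemma~\ref{lem:ext}, $\sigma-g_x$ has an integer convex extension. Add this extension to the interval game of Lemma~\ref{lem:box}. Every integer selection of the result is a convex extension of $v$.
\qed\end{proof}

For a minimal incomplete game, the \emph{surplus} is $\Delta\coloneqq v(N)-\sum_av(\{a\})$.

\begin{corollary}\label{cor:min}
Let $(N,\K,v)$ be a minimal incomplete game with integer values and $n\le\Delta\le2^L$. If $n$ divides $\Delta$, or if $\Delta/n\to\infty$, then
\[
\log Z(v)=(1+o(1))\,\Phi_n(\Delta/n).
\]
If, in addition, $\Delta=o(n^{3/2})$, then $\log Z(v)=(1+o(1))M\Delta/n$.
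\end{corollary}
\begin{proof}
After subtracting an additive game, we may assume that the singletons have value $0$. Then $\X=\{0,1,n\}$ and $\lambda=\Delta/(2(n-h))$, so $\Delta/n\le\lambda\le\Delta/(n-1)$. Apply Theorem~\ref{thm:sym} and Lemma~\ref{lem:Phi}.
\qed\end{proof}

For comparison, an integer positive extension distributes $\Delta$ units among the Harsanyi dividends, so there are at most $2^{n\Delta}$ such extensions. There are at most $(\Delta+1)^n$ symmetric integer convex extensions. For $\Delta=n$, both classes are thus described by at most $n^2$ bits, while a general convex extension needs $(1+o(1))M$ bits.

\section{Polymatroids}\label{sec:poly}

\subsection{Even and large $k$}

\begin{theorem}\label{thm:poly}
Uniformly for all integers $k\ge2$,
\[
\Phi_n(\lfloor k/2\rfloor)\le\log p(n,k)\le(1+o(1))\,\Phi_n(k/2).
\]
Hence $\log p(n,k)=(1+o(1))\Phi_n(k/2)$ if $k$ is even or $k\to\infty$. For fixed even $k$, we have $\log p(n,k)=(k/2+o(1))M$.
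\end{theorem}
\begin{proof}
The lower bound follows from Lemma~\ref{lem:box} and part~1 of Lemma~\ref{lem:Phi}.

Let $W$ be uniform on the integer convex games with marginal contributions in $[0,k]$. Then $\kappa\le\sum_r\delta_r\le k$, so for $k\le2^L$ the upper bound follows from Theorem~\ref{thm:entropy}. For $k>2^L$, we have $\log n=o(\log k)$. The trivial bound $p(n,k)\le(kn+1)^{2^n}$ then suffices, by part~2 of Lemma~\ref{lem:Phi}.
\qed\end{proof}

\begin{corollary}
Fix an even $k\ge2$ and $\eta>0$. All but a $2^{-\Omega(M)}$ fraction of the $k$-polymatroids $f$ satisfy $|f(N)-kn/2|\le\eta n$.
\end{corollary}
\begin{proof}
Let $W$ be uniform on the corresponding games with $w(N)<(k/2-\eta)n$, or on those with $w(N)>(k/2+\eta)n$, provided that the family is nonempty. Summation by parts gives
\[
\E W(N)\ge\sum_r(n-r)\delta_r\quad\text{and}\quad kn-\E W(N)\ge\sum_rr\delta_r.
\]
In both cases $\kappa\le k-2\eta+o(1)$. By Theorem~\ref{thm:entropy}, the family has at most $2^{(k/2-\eta+o(1))M}$ members.
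\qed\end{proof}

\subsection{Odd $k$}

For odd $k$, the interval games of Lemma~\ref{lem:box} leave one unit of the range $[0,k]$ unused. To first order, this unit is worthless for $k=3$.

\begin{theorem}\label{thm:three}
We have $\log p(n,3)=(1+o(1))M$.
\end{theorem}
\begin{proof}
The lower bound is contained in Theorem~\ref{thm:poly}. For the upper bound, let $W$ be uniform on the integer convex games with marginal contributions in $[0,3]$. We use the notation of Section~\ref{sec:entropy}, where now $B\le4M$ and $\Pi\le4$.

Put $\Lambda\coloneqq\sum_{r\in J}\ell(S_r)$. On the event $\mathcal A$, Lemma~\ref{lem:good} gives $\Lambda\le3$. Since $\log(1+\ell)\le\ell$ for integers $\ell\ge0$, inequality~\eqref{eq:bad} yields
\[
\sum_{r\in J}\E\log(1+\ell(S_r))\le1+3\Pr(\Lambda\ge2)+O(L|J|n^{-0.935}).
\]
By Lemma~\ref{lem:widths}, it remains to show that $\Pr(\Lambda\ge2)=o(1)$.

The \emph{type} of a coalition $F$ is $\min\{\ell(F),2\}$, and $F$ is \emph{free} if its type is positive. A player $a\notin F$ is \emph{supported at} $F$ if, for some $b\in F$, the square $[F-b,F+a]$ is good and $F-b+a$ has the same type as $F$. A player $a\in F$ is \emph{supported at} $F$ if, for some $c\notin F$, the square $[F-a,F+c]$ is good and $F-a+c$ has the same type as $F$. For $r\in J$, let $\xi_{r,a}$ be the indicator of the event that $S_r$ is free and $a$ is not supported at $S_r$.

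We first bound $\E\xi_{r,a}$ for $a\notin S_r$. Put $T=S_r+a$, and divide the free coalitions $T-b$, $b\in T$, into two classes by type. By invariance, $T-a$ lies in a class with at most $n^{0.3}$ members with probability $O(n^{-0.7})$. If it lies in a larger class and $a$ is not supported, then at least $n^{0.3}-1$ of the squares $[T-a-b,T]$ are bad. By Markov's inequality,
\[
\E\xi_{r,a}=O(n^{-0.7}+n^{0.7}\beta_r).
\]
For $a\in S_r$, the same argument applies to the coalitions $S_r-a+c$. By~\eqref{eq:bad}, these bounds sum to $o(1)$ over $r\in J$.

The variables $\xi_{r,r+1},\dots,\xi_{r,n}$ are exchangeable, so the averages of their initial segments form a reverse martingale. By Doob's maximal inequality, the probability that one of these averages reaches $1/2$ is at most $2\,\E\xi_{r,r+1}$. The analogous bound holds for $\xi_{r,r},\xi_{r,r-1},\dots,\xi_{r,1}$. Hence the following two statements hold with probability $1-o(1)$.
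\begin{enumerate}
\item[(i)] Let $r\in J$ and let $S_r$ be free. In every nonempty set of players of the form $\{r+1,\dots,r+d\}$ or $\{r-d+1,\dots,r\}$, more than half are supported at $S_r$.
\item[(ii)] All squares $[S_q-a,S_{q+1}+a]$ with $a,q,q+1\in J$ and $a\ne q+1$ are good.
\end{enumerate}
Here (ii) fails with probability $O(|J|n^{-0.935})$, by~\eqref{eq:bad}. We show that (i) and (ii) imply $\Lambda\le1$.

Suppose that $F=S_r$ has width at least $2$ for some $r\in J$. By (i), the player $a=r+1$ is supported at $F$, say by $b$. Then $D_a(F-b)$ and $D_a(F)$ both have length at least $2$. By Lemma~\ref{lem:good}, they follow one another inside $[0,3]$, which is impossible.

Suppose next that $F=S_r$ and $G=S_{r'}$ are free, where $r<r'$ lie in $J$. By (i), some $a\in G\setminus F$ is supported both at $F$, say by $b$, and at $G$, say by $c$. Consider the chain that starts at $F-b$, passes through the distinct coalitions $S_q-a$ for $r\le q\le r'$, and ends at $G-a+c$. By (ii) and Lemma~\ref{lem:good}, the intervals $D_a$ along this chain follow one another inside $[0,3]$. However, their total length is at least
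\[
\ell(F-b+a)+\ell(F)+\ell(G)+\ell(G-a+c)\ge4.
\]
This contradiction completes the proof.
\qed\end{proof}

For $k\ge5$, a non-symmetric interval game does make use of the extra unit. It rests on a family in three consecutive levels that has more than $2M$ members and contains no square. Random vectors over a finite field were used for problems of this kind by Ellis, Ivan and Leader~\cite{EIL}. To the best of our recollection, essentially the family below appears in the work of Tompkins on the diamond problem~\cite{Tompkins}. We claim no credit for it, and we include the verification.

\begin{theorem}\label{thm:odd}
For fixed odd $k\ge5$ and large $n$, we have $\log p(n,k)\ge(\lfloor k/2\rfloor+0.147)M$.
\end{theorem}
\begin{proof}
Assign to the players independent uniform vectors from $\mathbb F_4^h$. Let $\mathcal F_-$ consist of the linearly independent coalitions of size $h-1$, let $\mathcal F_0$ consist of the dependent coalitions of size $h$, and let $\mathcal F_+$ consist of the spanning coalitions of size $h+1$.

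Put $\theta\coloneqq\prod_{m\ge1}(1-4^{-m})=0.6885\ldots$ A coalition of the appropriate size belongs to these families with probability tending to $4\theta/3$, $1-\theta$ and $4\theta/3$, respectively. We can therefore fix the vectors so that
\[
|\mathcal F_-|+|\mathcal F_0|+|\mathcal F_+|\ge(1+5\theta/3-o(1))M\ge2.1474\,M.
\]
If $S\in\mathcal F_-$ and $S+a,S+b\in\mathcal F_0$, then $S+a+b$ has rank $h-1$. Thus no square lies entirely in the union of the three families.

Start with the symmetric game
\[
S\mapsto(|S|-h+2)_++3(|S|-h)_++(|S|-h-2)_+.
\]
Its slacks at levels $h-2,\dots,h+2$ are $1,0,3,0,1$. Subtract $0$ or $1$ at each member of $\mathcal F_-\cup\mathcal F_+$, and add $0$ or $1$ at each member of $\mathcal F_0$. Slacks at levels $h\pm2$ decrease by at most $1$, and those at levels $h\pm1$ do not decrease. Slacks at level $h$ decrease by at most $3$, because at most three values of a square change.

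All these games are therefore convex. Their marginal contributions are $0$ at $\emptyset$ and $5$ at coalitions of size $n-1$, so all of them lie in $[0,5]$. This settles the case $k=5$.

For larger $k$, add the integer selections from Lemma~\ref{lem:box} with $x_r=1$ for the $(k-5)/2$ sizes $r=h+2,h+3,\dots$ and $x_r=0$ otherwise. The choices are made on different coalitions, so the sums are distinct. Each of these sizes contributes $(1-o(1))M$ to the logarithm.
\qed\end{proof}

Theorems~\ref{thm:poly}, \ref{thm:three} and~\ref{thm:odd} give the following characterisation.

\begin{corollary}
For fixed $k\ge2$, we have $\log p(n,k)=(\lfloor k/2\rfloor+o(1))M$ if and only if $k$ is even or $k=3$.
\end{corollary}

They also show that neither bound of Theorem~\ref{thm:sym} is tight for all fractional $\lambda$. The games constructed for $k=5$ extend a minimal incomplete game with $\Delta=5(n-h)$. There $\lambda=5/2$, but $\log Z(v)\ge2.147M$.

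On the other side, let $n$ be even and $\X=\{0,1,n-1,n\}$, with $\sigma(1)=0$, $\sigma(n-1)=3n/2-3$ and $\sigma(n)=3n/2$. Then $\lambda=3/2$, but $\log Z(v)\le\log p(n,3)=(1+o(1))M$.

\section{Conclusion}

In all cases where we determine the count, one selection convex interval game carries asymptotically all the information missing from the incomplete game. The upper and the lower game of the symmetric extensions thus govern the number of all integer convex extensions, although very few of these are symmetric.

The leading constant for fixed odd $k\ge5$ remains open. The proof of Theorem~\ref{thm:odd} works for every square-free family in three consecutive middle levels, so an upper bound on $p(n,5)$ also bounds the size of such families. It is likewise open how far the description by a single interval game extends to incomplete games without symmetry.

\begin{thebibliography}{99}
\bibitem{BPP} N.~Bansal, R.~A. Pendavingh, and J.~G. van der Pol. On the number of matroids. \emph{Combinatorica}, 35:253--277, 2015.
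\bibitem{BH} J.~Bok and M.~Hlad\'ik. Selection-based approach to cooperative interval games. In \emph{ICORES 2015}, Communications in Computer and Information Science 577, pages 40--53, 2015.
\bibitem{CBHH} M.~\v{C}ern\'y, J.~Bok, D.~Hartman, and M.~Hlad\'ik. Positivity and convexity in incomplete cooperative games. arXiv:2010.08578.
\bibitem{EIL} D.~Ellis, M.-R. Ivan, and I.~Leader. Tur\'an densities for daisies and hypercubes. \emph{Bulletin of the London Mathematical Society}, 56, 2024.
\bibitem{JKR} V.~Jain, F.~Koehler, and A.~Risteski. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. arXiv:1808.07226.
\bibitem{Kahn} J.~Kahn. Entropy, independent sets and antichains: a new approach to Dedekind's problem. \emph{Proceedings of the American Mathematical Society}, 130:371--378, 2002.
\bibitem{Kleitman} D.~Kleitman. On Dedekind's problem: the number of monotone Boolean functions. \emph{Proceedings of the American Mathematical Society}, 21:677--682, 1969.
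\bibitem{Knuth} D.~E. Knuth. The asymptotic number of geometries. \emph{Journal of Combinatorial Theory, Series A}, 16:398--400, 1974.
\bibitem{LPP} G.~Loho, A.~Padrol, and G.~Poullot. Many rays of the submodular cone. arXiv:2510.03177.
\bibitem{MI} S.~Masuya and M.~Inuiguchi. A fundamental study for partially defined cooperative games. \emph{Fuzzy Optimization and Decision Making}, 15:281--306, 2016.
\bibitem{Montanari} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 19:385--403, 2008.
\bibitem{Pippenger} N.~Pippenger. Entropy and enumeration of Boolean functions. \emph{IEEE Transactions on Information Theory}, 45:2096--2100, 1999.
\bibitem{RT} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA 2012}, pages 373--387, 2012.
\bibitem{Savitsky} T.~J. Savitsky. Enumeration of 2-polymatroids on up to seven elements. \emph{SIAM Journal on Discrete Mathematics}, 28:1641--1650, 2014.
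\bibitem{Shapley} L.~S. Shapley. Cores of convex games. \emph{International Journal of Game Theory}, 1:11--26, 1971.
\bibitem{Tompkins} C.~Tompkins. An improved lower bound for the diamond problem. Preprint, 2026 (cited from memory).
\bibitem{Willson} S.~J. Willson. A value for partially defined cooperative games. \emph{International Journal of Game Theory}, 21:371--384, 1993.
\end{thebibliography}

\appendix
\section{Omitted proofs}

\begin{proof}\textit{(of Lemma~\ref{lem:Phi})}
1. Monotonicity is clear. Concavity and $\varphi(0)=0$ give $\varphi(cx)\le c\varphi(x)$ for $c\ge1$. The slope of $\varphi$ on $[q-1,q]$ is $\log(1+1/q)$, which decreases in $q$. For an integer $t$, the maximum is therefore obtained by choosing the $t$ largest of the numbers $\binom nr\log(1+1/q)$, and this choice gives an integer vector.

2. We have $\varphi(x)\le x$, with equality on $[0,1]$, so $\Phi_n(\lambda)\le\lambda M$. For $\lambda\le\sqrt n$, distribute $\lambda$ over the $\lceil\lambda\rceil$ sizes closest to $n/2$ with $x_r\le1$. Their binomial coefficients are $\Omega(M)$, and they are $(1-o(1))M$ if $\lambda=o(\sqrt n)$. Together with monotonicity, this proves the first two claims.

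Since $\varphi(x)\le\log(1+x)$, Jensen's inequality gives $\Phi_n(\lambda)\le2^n\log(1+\lambda M/2^n)$. For the matching lower bound, spread $\lambda$ evenly over the $\omega\sqrt n$ central sizes, where $\omega\to\infty$ slowly, and use $\varphi(x)\ge\log(1+x)-1$.

3. If $t\le\log n$, put $x_r=1$ for $1\le|r-h|\le\lfloor t/2\rfloor$, and also for $r=h$ if $t$ is odd. The value is $(1-o(1))tM$, while $\Phi_n(t)\le tM$.

Let $t>\log n$. Discarding the sizes with $|r-h|>n^{0.6}$ loses at most $2^n\exp(-\Omega(n^{0.2}))\log(1+t)=o(M)$. For the remaining sizes, replace $\binom nr$ by $\min\{\binom nr,\binom n{2h-r}\}$. This changes each weight by a factor $1-o(1)$ and makes the weights symmetric about $h$.

In the greedy choice from part~1, list the numbers belonging to $(r,q)$ and $(2h-r,q)$ next to each other. Only the last chosen number can then lack its mirror image. Dropping it loses at most a $1/t$ fraction of the value.
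\qed\end{proof}

\end{document}
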